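# Staggered adoption and factor-model imputation: What does one factor too many do to the ATT?

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper derives the limit distribution of the least-squares imputation estimator of treatment effects when adoption is staggered and the fitted model has too many factors. The answer depends on the number $K$ of kinks in the least concave majorant of the adoption curve. With Gaussian errors and of order $n$ units and periods, the error in the average treatment effect on the treated has exact order $n^{(K-3)/2}$ for $K\ge1$. The estimator is therefore consistent if and only if $K\le2$, and it diverges if $K\ge4$, even when treatment effects are homogeneous. After scaling by an explicit constant, the contribution of the surplus factors converges to a ratio with $K$ independent normal variables in the denominator. The same law governs cohort-by-period and individual effects.

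## 1 Introduction

Factor models are a standard alternative to parallel trends in the estimation of the average treatment effect on the treated (ATT). Cardoso, Ferman and Fernandes (2026) show that the interactive fixed effects (IFE) estimator of Bai (2009) can control for too much, because its factors absorb heterogeneous treatment effects. They note that methods that leave the treated cells out of the factor estimation avoid this bad-control problem. The most direct such method runs the same least-squares fit on the untreated cells and imputes the rest. It is due to Gobillon and Magnac (2016), was extended to general adoption patterns by Liu, Wang and Xu (2024), and is known in software as IFEct or IFE-EM (Green and Aronow, 2026).

The number of factors is unknown in practice, and the usual advice is to err on the high side. This advice rests on Moon and Weidner (2015), who show for complete panels with iid normal errors that surplus factors leave the limit law of least squares unchanged. Their result does not cover imputation, which extrapolates the fitted factors to cells outside the fit. So the question of controlling for too much arises again for the remedy.

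We answer this question by deriving the limit law for any fixed numbers of adoption waves, true factors and surplus factors. Plot the share of treated units against the share of elapsed time, and take the least concave majorant of this adoption curve. If an estimand straddles no kink of the majorant, surplus factors have no first-order effect on its estimate. One kink adds a heavy-tailed error of the same order as the standard error. Each further kink multiplies that error by the square root of the panel dimension. The ATT estimator remains consistent with two kinks, is inconsistent with three, and diverges with four or more.

The reason is that a surplus factor fits noise, and it does so best by treating the stretches between kinks as separate panels. A single factor can mimic separate fits only if its loadings shrink, and its values grow, from one stretch to the next. These changes cancel in the untreated cells. They compound in the treated cells, which pair the large loadings of early adopters with the large factor values of late periods. Unlike the bad-control problem, this mechanism does not involve the treatment effects at all.

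Theory for factor-based imputation mostly takes the number of factors as known or consistently estimated (Xu, 2017; Bai and Ng, 2021; Liu et al., 2024; Su and Wang, 2025). Fan and Liao (2022) obtain robustness to surplus factors through external weights, and Liao, Tong, Wang and Xiu (2026) study principal components with an overestimated number of factors. Gillis and Glineur (2011) observe that low-rank fits with missing entries need not attain their infimum. None of these papers gives the rate or the distribution of the overfitted least-squares imputation estimator.

The proof borrows several ideas. Our weights solve a matrix-scaling problem (Sinkhorn, 1964), whose degenerate limits are known to split into blocks (Aas, 2014). Such scaling restores the Marchenko–Pastur law (Landa, Zhang and Kluger, 2022). We study the response of a random maximizer to a small field, as do Baik, Collins-Woodfin, Le Doussal and Wu (2021) for a single sphere, and we probe near-maximizers by perturbing the noise, as in Chatterjee (2014). The main difficulty is that our fit is not an eigenvalue problem, and yet an objective of order $n$ must be resolved to within $o_p(1)$.

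Section 2 describes the setting, Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Setting

We observe $N$ units over $T$ periods and write $n=N+T$. Units fall into cohorts $g=1,\dots,G$ of sizes $N_g$, and periods fall into consecutive spells $h=1,\dots,G$ of lengths $T_h$. Cohort $g$ adopts the treatment at the end of spell $g$. Thus $d_{i,t}=1$ if unit $i$ is in cohort $g$ and period $t$ is in a spell $h>g$. Cohort $G$ is never treated, and no unit is treated in spell 1. Let $\Omega$ be the set of untreated cells. Potential outcomes are

$$y_{i,t}(0)=\lambda_i'f_t+e_{i,t},\qquad y_{i,t}(1)=y_{i,t}(0)+\alpha_{i,t},$$

with $k_0\ge0$ factors. Loadings, factors and treatment effects are deterministic, and the effects are unrestricted. We stack the loadings in $\Lambda$ and the factors in $F$. Subscripts such as $g$ or $\le g$ select cohorts or spells, and $\|\cdot\|$ is the Frobenius norm.

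Let $P_g$ and $Q_g$ be the limits of $(N_1+\dots+N_g)/N$ and $(T_1+\dots+T_g)/T$. The *adoption curve* consists of the points $(Q_g,P_g)$ for $g=0,\dots,G$, and runs from $(0,0)$ to $(1,1)$. A wave $0<g<G$ is a *kink* if the least concave majorant of these points changes slope at $Q_g$.

**Assumption 1 (Design).** *$G$ is fixed, and every $N_g/n$ and $T_h/n$ has a positive limit. Every wave is either a kink or strictly below the majorant.*

**Assumption 2 (Factors and errors).** *$k_0$ is fixed and $\|\Lambda\|^2+\|F\|^2=O(n)$. The eigenvalues of $\Lambda_G'\Lambda_G/n$ and $F_1'F_1/n$ are bounded away from zero. The errors are iid $N(0,\sigma^2)$.*

The last part of Assumption 1 excludes only a null set of limiting shares. Assumption 2 makes the factors strong among the never-treated units and before the first wave.

Let $g_1<\dots<g_{\bar K}$ be the kinks, and put $g_0=0$ and $g_{\bar K+1}=G$. *Segment* $j=0,\dots,\bar K$ consists of the cohorts and spells with index in $(g_j,g_{j+1}]$. The parameters of interest have the form

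$$\tau=\sum_{i,t}\omega_{i,t}\alpha_{i,t},\qquad \omega_{i,t}=r_i\,s_t\,d_{i,t},$$

for deterministic vectors $r$ and $s$.

**Assumption 3 (Estimand).** *There are fixed segments $j_0\le j_1$ such that $r$ vanishes before segment $j_0$ and $s$ vanishes after segment $j_1$. The part of $\omega$ with units in $j_0$ and periods in $j_1$ has norm at least $c\|r\|\|s\|>0$, for a constant $c$.*

We say that $\tau$ *straddles* $K=j_1-j_0$ kinks. The ATT has constant $r$ and $s$, and straddles all $\bar K$ kinks. The average effect on cohort $g$ in one period of spell $h$ straddles the kinks among waves $g,\dots,h-1$. The same holds for the effect on a single unit of that cohort.

## 3 ATT estimators

### 3.1 Least-squares imputation

For a fixed $k\ge k_0$, let $\hat M_k$ minimize

$$\mathrm{SSE}(M)=\sum_{(i,t)\in\Omega}(y_{i,t}-M_{i,t})^2$$

over matrices of rank at most $k$. Since the infimum need not be attained, we allow any $\hat M_k$ that comes within $o_p(1)$ of it. The estimator is

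$$\hat\tau_k=\sum_{i,t}\omega_{i,t}\,(y_{i,t}-\hat M_{k,i,t}).$$

The benchmark is $\hat\tau_{k_0}$, whose asymptotic standard error is

$$\sigma_n=\sigma\min\{\|B\|:\ B=\omega\text{ on the treated cells},\ \Lambda'B=0,\ BF=0\}.$$

This is of order $\|r\|\|s\|$. In particular, it is of order $n^{-1}$ for the ATT and $n^{-1/2}$ for a cohort-by-period effect.

### 3.2 Too many factors

The limit law involves some constants of the design. Let segment $j$ have $N^{(j)}$ units and $T^{(j)}$ periods, and set

$$\nu_j=\sqrt{N^{(j)}}+\sqrt{T^{(j)}},\qquad \kappa_j=\sqrt{N^{(j)}}/\nu_j,\qquad \gamma_j=\kappa_{j-1}-\kappa_j .$$

The slopes of the majorant decrease, so each $\gamma_j$ has a positive limit. It measures the sharpness of kink $j$.

Within segment $j$, let $p_g=N_g/N^{(j)}$ and $q_h=T_h/T^{(j)}$. Let $\bar p_g$ and $\bar q_g$ be their cumulative sums from the start of the segment. By Assumption 1, $\bar q_g-\bar p_g$ has a positive limit except at the last index. Set $a_g=1$ at the first index, and define the other weights recursively by

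$$a_gb_g=\frac1{\bar q_g-\bar p_{g-1}},\qquad a_gb_{g+1}=\frac1{\bar q_g-\bar p_g}. \tag{1}$$

Put $\bar a_j=\sum p_ga_g$, $\bar b_j=\sum q_hb_h$ and $\rho_j=\nu_j(\bar a_j\bar b_j)^{1/2}$. The true factors enter through

$$\phi_g=\|r_{\le g}\|^2+r_{\le g}'\Lambda_{\le g}(\Lambda_{>g}'\Lambda_{>g})^{-1}\Lambda_{\le g}'r_{\le g},\qquad \psi_h=\|s_{\ge h}\|^2+s_{\ge h}'F_{\ge h}(F_{<h}'F_{<h})^{-1}F_{\ge h}'s_{\ge h},$$

with $\phi_0=\psi_{G+1}=0$. For $K\ge1$, define

$$c_n=\sigma\left[\frac{\sum_g a_g(\phi_g-\phi_{g-1})}{\sum_g a_gN_g}\cdot\frac{\sum_h b_h(\psi_h-\psi_{h+1})}{\sum_h b_hT_h}\right]^{1/2}\prod_{j=j_0}^{j_1}\rho_j\prod_{j=j_0+1}^{j_1}\gamma_j, \tag{2}$$

where $g$ runs over segment $j_0$ and $h$ over segment $j_1$. Finally, let

$$\Xi_{K,m}=\chi_m\,\frac{\zeta_0}{\zeta_1\zeta_2\cdots\zeta_K},$$

where the $\zeta_i$ are standard normal, $\chi_m^2$ is chi-squared with $m$ degrees of freedom, and all are independent.

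**Theorem 1 (Surplus factors).** *Let Assumptions 1 to 3 hold, and let $k=k_0+m$ with $m\ge1$ fixed. Then $(\hat\tau_{k_0}-\tau)/\sigma_n\Rightarrow\zeta\sim N(0,1)$, and:*

*(i) If $K=0$, then $\hat\tau_k-\hat\tau_{k_0}=o_p(\sigma_n)$.*

*(ii) If $K\ge1$, then $c_n\asymp n^{(K-1)/2}\sigma_n$ and*

$$\left(\frac{\hat\tau_{k_0}-\tau}{\sigma_n},\ \frac{\hat\tau_k-\hat\tau_{k_0}}{c_n}\right)\Rightarrow(\zeta,\ \Xi_{K,m}),$$

*with independent components.*

To see where the law comes from, take $m=1$. The surplus component has amplitude of order $\sqrt n$ within each segment. On the untreated block that links two adjacent segments, its amplitude is only of order one, and it is asymptotically normal. In a rank-one matrix, the amplitude $K$ segments into the treated region equals the product of $K+1$ within-segment amplitudes divided by $K$ link amplitudes. This gives both the rate and the denominator of $\Xi_{K,m}$.

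Since $\Xi_{K,m}$ is symmetric and has no atoms, the next result is immediate.

**Corollary 1 (Consistency).** *Under the conditions of Theorem 1:*

*(i) The error in the ATT has exact order $n^{-1}$ if $K=0$ and $n^{(K-3)/2}$ if $K\ge1$. The estimator is consistent if and only if $K\le2$. If $K\ge4$ and the ATT is bounded, then $|\hat\tau_k|\to_p\infty$ and $\Pr(\hat\tau_k>0)\to1/2$.*

*(ii) A cohort-by-period effect is estimated consistently if and only if it straddles at most one kink.*

*(iii) If $K\ge2$, any interval centered at $\hat\tau_k$ with length $O_p(\sigma_n)$ has coverage tending to zero.*

For example, suppose that spells have equal length and each wave treats 60% of the units not yet treated. Cohort sizes then decrease strictly, so every wave is a kink. One surplus factor makes the ATT estimator inconsistent with three waves and divergent with four.

### 3.3 Common treatment timing

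With a single wave, as in Cardoso et al. (2026), the law of the standardized estimator is free of the factor structure.

**Corollary 2 (Single wave).** *Under the conditions of Theorem 1, let $G=2$. Let $\vartheta\neq1$ be the limit of $N_2T_1/(N_1T_2)$, the ratio of control pre-treatment cells to treated cells. Then*

$$(\hat\tau_k-\tau)/\sigma_n\Rightarrow\zeta+\max\{0,\,1-\sqrt\vartheta\}\ \Xi_{1,m}.$$

The ATT estimator thus keeps its usual rate, but its limit law has no mean when $\vartheta<1$.

**Remark 1 (A remedy).** Split each treated cohort into the same fixed number of equal batches. Estimate the ATT of each batch from a subpanel that also contains all never-treated units, and average. With enough batches, the treated share of each subpanel is below $Q_1$, so there is no kink. By (A.15) below, each batch error is a Gaussian linear form in the errors, plus $o_p(n^{-1})$. The average is therefore asymptotically normal at rate $n^{-1}$, with the same law for every $k\ge k_0$.

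**Remark 2 (In-sample fit).** On the untreated cells, $\hat M_k$ estimates $\Lambda F'$ with mean squared error $O_p(1/n)$ for every $K$ and every $k\ge k_0$. A good in-sample fit is thus compatible with a divergent ATT estimate.

**Remark 3 (Scope).** The proof uses Gaussianity, and it does not cover waves that touch the majorant without being kinks. The theorem concerns the least-squares solution. It makes no claim about algorithms stopped far from that solution, penalized estimators, or the two-step estimator of Xu (2017). Also, $c_n$ contains the product of the $\gamma_j$, so shallow kinks may require a large panel before the asymptotic term dominates.

## 4 Conclusion

Excluding the treated cells protects least squares from heterogeneous treatment effects, but it exposes the estimator to surplus factors. The cost is set by the number of kinks that the estimand straddles. It ranges from nothing, through heavy tails and a slower rate, to inconsistency and divergence. Researchers can read this number off the adoption dates before seeing any outcome, and can reduce it to zero by estimating in batches.

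## References

Aas, E., 2014, Limit points of the iterative scaling procedure, *Annals of Operations Research* 215.

Bai, J., 2009, Panel data models with interactive fixed effects, *Econometrica* 77.

Bai, J., Ng, S., 2021, Matrix completion, counterfactuals, and factor analysis of missing data, *Journal of the American Statistical Association* 116.

Baik, J., Collins-Woodfin, E., Le Doussal, P., Wu, H., 2021, Spherical spin glass model with external field, *Journal of Statistical Physics* 183.

Bandeira, A., Boedihardjo, M., van Handel, R., 2023, Matrix concentration inequalities and free probability, *Inventiones Mathematicae* 234; arXiv:2108.06312.

Brown, R., Durbin, J., Evans, J., 1975, Techniques for testing the constancy of regression relationships over time, *Journal of the Royal Statistical Society B* 37.

Cardoso, M., Ferman, B., Fernandes, M., 2026, Treatment-effect heterogeneity and interactive fixed effects: Can we control for too much?, arXiv:2604.27187.

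Chatterjee, S., 2014, *Superconcentration and Related Topics*, Springer.

Fan, J., Liao, Y., 2022, Learning latent factors from diversified projections and its applications to over-estimated and weak factors, *Journal of the American Statistical Association* 117.

Gillis, N., Glineur, F., 2011, Low-rank matrix approximation with weights or missing data is NP-hard, *SIAM Journal on Matrix Analysis and Applications* 32.

Gobillon, L., Magnac, T., 2016, Regional policy evaluation: Interactive fixed effects and synthetic controls, *Review of Economics and Statistics* 98.

Green, B., Aronow, P. M., 2026, Undocumented behavior in the gsynth R package and its consequences for three published studies, arXiv:2606.18113.

Krengel, U., 1985, *Ergodic Theorems*, de Gruyter.

Landa, B., Zhang, T., Kluger, Y., 2022, Biwhitening reveals the rank of a count matrix, *SIAM Journal on Mathematics of Data Science* 4.

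Liao, Y., Tong, X., Wang, W., Xiu, D., 2026, Fixed-order PCA: Theory for overestimated factor models, arXiv:2605.18448.

Liu, L., Wang, Y., Xu, Y., 2024, A practical guide to counterfactual estimators for causal inference with time-series cross-sectional data, *American Journal of Political Science* 68.

Moon, H. R., Weidner, M., 2015, Linear regression for panel with unknown number of factors as interactive fixed effects, *Econometrica* 83.

Shlyakhtenko, D., 1996, Random Gaussian band matrices and freeness with amalgamation, *International Mathematics Research Notices*.

Sinkhorn, R., 1964, A relationship between arbitrary positive matrices and doubly stochastic matrices, *Annals of Mathematical Statistics* 35.

Su, L., Wang, F., 2025, Inference for large dimensional factor models under general missing data patterns, *Journal of Econometrics*.

Vershynin, R., 2018, *High-Dimensional Probability*, Cambridge University Press.

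Xu, Y., 2017, Generalized synthetic control method: Causal inference with interactive fixed effects models, *Political Analysis* 25.

## A Proofs

We set $\sigma=1$. The letters $C$ and $c$ denote positive constants, and "wpa1" means with probability approaching one. We write $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $B_\Omega$ for $B$ with its treated cells set to zero. Sections A.2 to A.4 solve the problem without true factors, and Section A.5 reduces the general case to it.

### A.1 Tools

**(F1) Gaussian processes** (Vershynin, 2018, Chapters 5, 7 and 8). A 1-Lipschitz function of a standard Gaussian array $\Gamma$ deviates from its mean by more than $x$ with probability at most $2e^{-cx^2}$. The width $w(\mathcal B)=\mathbb E\sup_{B\in\mathcal B}\langle\Gamma,B\rangle$ has the following properties.

- A linear map multiplies it by at most the norm of the map, and $\operatorname{diam}\mathcal B\le Cw(\mathcal B)$.
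- If $0\in\mathcal B$, then $w(\mathcal B\cup-\mathcal B)\le2w(\mathcal B)$. Hence, for matrices with $m$ columns, $\{BR:B\in\mathcal B,\|R\|\le1\}$ has width at most $Cw(\mathcal B)$.
- A union of $M$ subsets of the unit ball has width at most their largest width plus $C\sqrt{\log M}$.
- (Sudakov) $\mathcal B$ is covered by $\exp(Cw(\mathcal B)^2/x^2)$ balls of radius $x$ centered in $\mathcal B$.
- (Chevet) For subsets of unit balls, $\mathbb E\sup_{x\in\mathcal B,\,y\in\mathcal B'}x'\Gamma y\le C\{w(\mathcal B)+w(\mathcal B')\}$.

**(F2) Largest eigenvalue.** Let $H$ be a centered symmetric Gaussian matrix of order $O(n)$, whose entries have a covariance matrix of norm $O(1/n)$. For deterministic symmetric $B$ and $\Sigma\succ0$,

$$\lambda_{\max}(B+H)\le\lambda_{\max}\big(B+\Sigma^{-1}+\mathbb E[H\Sigma H]\big)+o_p(1).$$

This combines Theorem 2.1 of Bandeira, Boedihardjo and van Handel (2023) with Lehner's formula, their Lemma 2.4 (preprint numbering).

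**(F3) Hopf's maximal inequality** (Krengel, 1985, Chapter 1). If a Markov operator $\mathcal M$ preserves a probability measure and $\varphi\ge0$, then $\Pr(\sup_l l^{-1}\sum_{i<l}\mathcal M^i\varphi>x)\le\mathbb E\varphi/x$.

### A.2 Fitting factors to pure noise

Let $W$ have independent standard normal entries on $\Omega$ and zeros elsewhere. For $S$ of rank at most $m$, define

$$\Phi(S)=2\langle W,S\rangle-\|S_\Omega\|^2,\qquad\Phi^*=\sup_S\Phi(S),\qquad\ell(S)=\Phi^*-\Phi(S).$$

The matrix $S_\Omega$ has rank at most $Gm$. Hence $\Phi^*\le Gm\|W\|_{op}^2$, and $\Phi(S)\ge0$ implies $\|S_\Omega\|\le C\|W\|_{op}=O_p(\sqrt n)$.

Let $S^{jl}$ be the submatrix with units in segment $j$ and periods in segment $l$. It is wholly untreated if $j>l$ and wholly treated if $j<l$. Define $\Phi_j$, $\Phi_j^*$ and $\ell_j$ as above for the block $jj$ alone. We drop $j$ from the constants when working within one segment.

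By (1), $1/a_g-1/a_{g-1}=q_gb_g$ and $1/b_g-1/b_{g+1}=p_ga_g$, where terms outside the segment are zero. Summing gives

$$a_g\sum_{h\le g}q_hb_h=1=b_h\sum_{g\ge h}p_ga_g. \tag{A.1}$$

Let $H$ be the symmetric matrix with off-diagonal block $\operatorname{diag}(\sqrt{a_g})\,W^{jj}\operatorname{diag}(\sqrt{b_h})/\nu$ and zero diagonal blocks. By (A.1), the variances in each unit's row of $H$ sum to $(1-\kappa)^2$, and those in each period's row sum to $\kappa^2$. Taking $\Sigma=\kappa^{-1}I\oplus(1-\kappa)^{-1}I$ in (F2) gives $\|H\|_{op}\le1+o_p(1)$.

In the moment method for block variance profiles (Shlyakhtenko, 1996), these constant sums make every tree contribute what it would under equal variances. So, for continuous $\varphi$ and in probability,

$$N_g^{-1}\operatorname{tr}\varphi(H)_{gg}\to\int\varphi\,d\mu_1,\qquad T_h^{-1}\operatorname{tr}\varphi(H)_{hh}\to\int\varphi\,d\mu_2 \tag{A.2}$$

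for every cohort $g$ and spell $h$. Here $\mu_1$ and $\mu_2$ are symmetrized Marchenko–Pastur laws, with right endpoint 1 and no atom there. Their transforms $m_i(z)=\int(z-x)^{-1}d\mu_i$ solve $1/m_1=z-(1-\kappa)^2m_2$ and $1/m_2=z-\kappa^2m_1$, with $\kappa$ at its limit. Thus $m_1(1+)=1/\kappa$ and $m_2(1+)=1/(1-\kappa)$.

Let $Z$ stack an $N^{(j)}\times m$ matrix $X$ on a $T^{(j)}\times m$ matrix $Y$. Put

$$u(Z)=\operatorname{diag}(a_g/\bar a)^{1/2}X,\qquad v(Z)=\operatorname{diag}(b_h/\bar b)^{1/2}Y,\qquad S(Z)=\rho\,u(Z)v(Z)'.$$

Expanding the square with (A.1) gives the identity

$$\frac{\Phi_j(S(Z))}{\nu^2}=m-\langle Z,(I-H)Z\rangle-\sum_{h\le g}a_gb_h\operatorname{tr}\big[(X_g'X_g-p_gI)(Y_h'Y_h-q_hI)\big]. \tag{A.3}$$

Let $\operatorname{dev}(Z)$ be the largest of the norms $\|X_g'X_g-p_gI\|$ and $\|Y_h'Y_h-q_hI\|$. When it is small, $u'u$ and $v'v$ are close to $I$.

**Lemma A.1.** *We have $\Phi_j^*=m\nu_j^2+o_p(n)$. For any $\delta_n=o(n)$, the following hold uniformly over $\ell(S)\le\delta_n$: $\|S^{jl}\|=o_p(\sqrt n)$ for $j>l$; $\ell_j(S^{jj})=o_p(n)$; and $S^{jj}=S(Z_j)$ for some $Z_j$ with $\operatorname{dev}(Z_j)=o_p(1)$.*

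*Proof. Step 1: lower bounds.* Given blocks $U_jV_j'$, use loadings $\epsilon^jU_j$ and factors $\epsilon^{-j}V_j$ in segment $j$, and let $\epsilon\to0$. This shows that $\Phi^*\ge\sum_j\Phi_j^*$.

Next take $\varphi(x)=(x-1+\epsilon)_+$ and $Z=\sqrt2\,\varphi(H)\Gamma/\|\varphi(H)\|$, with $\Gamma$ an independent Gaussian matrix. Eigenvectors of $H$ with nonzero eigenvalue put equal mass on units and periods, so (A.2) gives $\operatorname{dev}(Z)=o_p(1)$. Also $\langle Z,(I-H)Z\rangle\le\epsilon\|Z\|^2$. Since $\epsilon$ is arbitrary, (A.3) gives $\Phi_j^*\ge m\nu_j^2-o_p(n)$.

*Step 2: upper bound.* Let $\beta$ index all cohorts and spells, with sizes $n_\beta$, and let $S_\beta$ be the corresponding row or column strip of $S_\Omega$. We claim that, uniformly in $S$,

$$\langle W,S\rangle\le\sum_\beta\sqrt{n_\beta}\,\|S_\beta\|_*+o_p(\sqrt n)\|S_\Omega\|. \tag{A.4}$$

Normalize $\|S_\Omega\|=1$. Write $S_{gh}=U_gC_{gh}V_h'$ for $h\le g$, where $U_g$ and $V_h$ have $m$ orthonormal columns. Fix the cores $C_{gh}$, and let $H_C$ be the symmetric matrix with off-diagonal blocks $C_{gh}\otimes W_{gh}/\sqrt n$. If $z$ stacks all $\operatorname{vec}U_g$ and $\operatorname{vec}V_h$, then $z'H_Cz=2\langle W,S\rangle/\sqrt n$.

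Apply (F2) with $\Sigma=\bigoplus_\beta\Sigma_\beta\otimes I$ and $B=-\Sigma^{-1}-\mathbb E[H_C\Sigma H_C]$. Uniformly in $z$,

$$z'H_Cz\le\sum_\beta\big\{\operatorname{tr}\Sigma_\beta^{-1}+(n_\beta/n)\operatorname{tr}(\Sigma_\beta R_\beta)\big\}+o_p(1),$$

where $R_\beta$ is $\sum_hC_{gh}C_{gh}'$ for a cohort and $\sum_gC_{gh}'C_{gh}$ for a spell. Note that $\operatorname{tr}R_\beta^{1/2}=\|S_\beta\|_*$. Choosing $\Sigma_\beta=(n_\beta R_\beta/n+\epsilon I)^{-1/2}$ and letting $\epsilon\to0$ gives (A.4) for fixed cores. Both sides are $O_p(\sqrt n)$-Lipschitz in the cores, which lie on a sphere of fixed dimension. A finite net completes the claim.

For a singular value $x$ of the strip of cohort $g$ in segment $j$, use

$$2\sqrt{N_g}\,x=N_g/\kappa_j+\kappa_jx^2-\kappa_j\big(x-\nu_j\sqrt{p_g}\big)^2 .$$

For spells, use the same identity with $T_h$, $1-\kappa_j$ and $q_h$. Sum over the $m$ leading singular values of every strip. For $\Phi(S)\ge0$, this yields

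$$\Phi(S)\le m\sum_j\nu_j^2-\sum_{j>l}(\kappa_l-\kappa_j)\|S^{jl}\|^2-c\sum\big(x-\nu_j\sqrt{p_g}\big)^2-c\sum\big(x-\nu_j\sqrt{q_h}\big)^2+o_p(n).$$

With Step 1, this gives the value of $\Phi_j^*$ and shows that every subtracted term is $o_p(n)$ when $\ell(S)\le\delta_n$. The blocks with $j>l$ then contribute $o_p(n)$ to $\Phi(S)$, so $\ell_j(S^{jj})=o_p(n)$.

*Step 3: factorization.* Say that a submatrix of $S^{jj}/\nu$ has *level* $x$ if its $m$ leading squared singular values are $x+o_p(1)$. By Step 2, the untreated strips have levels $p_g$ and $q_h$. If a matrix of rank at most $m$ is cut in two, the Gram matrices of the parts add up on a common $m$-dimensional space. Levels therefore add and subtract.

Start from the first column strip, and alternately remove a row strip and append a column strip. The rectangle $(\ge g,\le g)$ has level $\bar q_g-\bar p_{g-1}$, and the rectangle $(>g,\le g)$ has level $\bar q_g-\bar p_g$. Write $S^{jj}/\nu=UV'$, where the block of $V$ in the first spell is orthonormal. These levels and (1) give, by induction,

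$$U_{\ge g}'U_{\ge g}=I/b_g+o_p(1),\qquad V_{\le g}'V_{\le g}=I/a_g+o_p(1).$$

Taking differences, $U_g'U_g=p_ga_gI+o_p(1)$ and $V_h'V_h=q_hb_hI+o_p(1)$. Set $X_g=U_g/\sqrt{a_g}$ and $Y_h=V_h/\sqrt{b_h}$. ∎

### A.3 Near-maximizers within a segment

By Lemma A.1, we can fix $1\le\delta_n=o(n)$ such that, wpa1, $\ell(S)\le n^{3/4}$ implies $\ell_j(S^{jj})\le\delta_n$. Apply the lemma again to segment $j$ alone. Wpa1, every matrix with $\ell_j\le\delta_n$ equals $S(Z)$ for some $Z$ with $\operatorname{dev}(Z)$ below a fixed null sequence. Let $\mathcal Z$ be the set of all $Z$ satisfying these two bounds, and write $\ell_j(Z)=\ell_j(S(Z))$.

The set $\mathcal Z$ is compact, so it contains some $Z^*$ with $\ell_j(Z^*)=0$. To select $Z^*$, we rotate every cohort and spell by an independent Haar matrix, apply a measurable rule, and rotate back. The joint law of $(W,Z^*)$ is then invariant under such block rotations.

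By (A.3), $\langle Z,(I-H)Z\rangle=o_p(1)$ on $\mathcal Z$. Since $\|H\|_{op}\le1+o_p(1)$ and the limits in (A.2) have no atom at 1, $\mathcal Z$ lies within $o_p(1)$ of a subspace of dimension $o_p(n)$. So there is $\epsilon_n\to0$, with $\epsilon_n\ge\max(n^{-1/2},\delta_n/n)$, such that wpa1:

- $\|H\|_{op}\le1+\epsilon_n$;
- $\operatorname{dev}\le\epsilon_n$ on $\mathcal Z$;
- $\mathcal Z$ has an $\epsilon_n$-net with at most $e^{n\epsilon_n}$ points.

Let $A=(1+\eta)I-H$. By (A.2), we can let $\eta=\eta_n\to0$ so slowly that $\epsilon_n^c/\eta\to0$ for every $c>0$ and, wpa1,

$$N_g^{-1}\operatorname{tr}(A^{-1})_{gg}=\kappa^{-1}+o(1),\qquad T_h^{-1}\operatorname{tr}(A^{-1})_{hh}=(1-\kappa)^{-1}+o(1). \tag{A.5}$$

We use the same sequences in all segments and call the intersection of these events the *good event*. A quantity is *negligible* if it is $O(\epsilon_n^c\eta^{-C})$. Write $\|\Delta\|_A^2=\langle\Delta,A\Delta\rangle$, which is at least $\eta\|\Delta\|^2/2$.

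**A decomposition.** For $Z\in\mathcal Z$, let $\mathcal H(Z)=\{\Delta:Z_\beta'\Delta_\beta=0\text{ for all }\beta\}$, a subspace of bounded codimension. Let $D=D(Z)$ be the $A$-orthogonal projection of $Z$ on $\mathcal H(Z)$, and put $Z^\circ=Z-D$.

Take $\Delta\in\mathcal H(Z)$ with $\|\Delta\|\le\eta$. Adding it to $Z$ changes the last term of (A.3) by at most $C(\epsilon_n+\|\Delta\|^2)\|\Delta\|^2\le\eta\|\Delta\|^2$. Since $\langle\Delta,Z\rangle=0$,

$$0\le\ell_j(Z+\Delta)\le\ell_j(Z)+\nu^2\big(\|\Delta+D\|_A^2-\|D\|_A^2\big).$$

If $\|D\|>\eta$, the choice $\Delta=-\eta D/\|D\|$ would give $\nu^2\eta^3/2\le\delta_n$, which fails for large $n$. So we may take $\Delta=-D$, which gives the first bound below and shows that $\|D\|$ is negligible. The second bound then follows from the same inequality:

$$\nu^2\|D\|_A^2\le\ell_j(Z),\qquad\ell_j(Z^\circ+\Delta)\le\ell_j(Z)+\nu^2\|\Delta\|_A^2\quad\text{for }\Delta\in\mathcal H(Z),\ \|\Delta\|\le\eta/2. \tag{A.6}$$

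**Response to a field.** Conditionally on the blocks $W^{jj}$, let $f$ be a centered Gaussian matrix of the shape of $Z$, with covariance of norm $O(1/n)$. By concentration, outside an event of probability $C\exp(-cn\sqrt{\epsilon_n})$, we have $\|f\|\le C$ and two quantities are negligible:

- the difference $\|f\|_{A^{-1}}^2-\mathbb E\|f\|_{A^{-1}}^2$;
- the projection of $A^{-1}f$ on a given subspace of bounded dimension.

Let $\Delta_f$ be the Euclidean projection of $A^{-1}f$ on $\mathcal H(Z)$. Then $\|\Delta_f\|\le C/\eta$ and

$$2\langle f,\Delta_f\rangle-\|\Delta_f\|_A^2=\|f\|_{A^{-1}}^2-\|\Delta_f-A^{-1}f\|_A^2=\mathbb E\|f\|_{A^{-1}}^2+o(1). \tag{A.7}$$

The fields used below are indexed by elements of the sets $\mathcal Z$ and by a bounded parameter of fixed dimension. They are Lipschitz in these indices when the noise has operator norm $O(\sqrt n)$, and so is the projection on $\mathcal H(Z)$. A union bound over the nets therefore makes these statements uniform, with conditional probability $1-o(1)$.

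**Alignment.** For orthogonal $O$, replacing $Z$ by $ZO$ preserves $S(Z)$ and $\operatorname{dev}(Z)$, and replaces $D$ by $DO$. Label the first spell of the segment by 1. Call $Z$ *aligned* if $Y_1^{\circ\prime}Y_1^*$ is symmetric and positive semidefinite, which some $O$ always achieves. Define

$$\mathcal B_\delta=\{Z^\circ-Z^*:\ Z\in\mathcal Z\text{ aligned},\ \ell_j(Z)\le\delta\}.$$

This set is bounded, and it contains $0$ because $D(Z^*)=0$ by (A.6). The next lemma is the key step.

**Lemma A.2.** $\sup_{1\le\delta\le\delta_n}w(\mathcal B_\delta)/\sqrt\delta\to_p0$.

*Proof.* Let $w_\delta$ be the width of $\{S(Z^\circ)_\Omega/\nu:Z\in\mathcal Z,\ \ell_j(Z)\le\delta\}$. We show that moves within $\mathcal H(Z)$ already account for the whole gain from extra noise, which forces $w_\delta$ to be small.

*Step 1: a lower bound on the gain.* Let $\tilde W$ be an independent copy of $W$, with associated matrix $\tilde H$. Viewing $\Phi_j^*$ as a function of the noise, put

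$$\Psi_t=\mathbb E\big[\Phi_j^*(W+\sqrt t\,\tilde W)\mid W\big]-\Phi_j^*(W).$$

The extra noise adds $2\sqrt t\langle\tilde W,S(Z)\rangle=\sqrt t\,\nu^2\langle Z,\tilde HZ\rangle$ to the objective.

Take $f=\tilde HZ$. By (A.1) and (A.5), the unit rows contribute

$$\nu^{-2}\sum_g\operatorname{tr}(A^{-1})_{gg}\,a_g\sum_{h\le g}b_h\|Y_h\|^2=m\kappa+o(1)$$

to $\mathbb E\|f\|_{A^{-1}}^2$. The period rows contribute $m(1-\kappa)+o(1)$, and the cross term is $O(1/(n\eta))$. The total is $m+o(1)$.

Let $t\le\sqrt{\epsilon_n}$. By (A.6) and (A.7), the perturbed objective at $Z^\circ+\sqrt t\,\Delta_f$ is at least

$$\Phi_j^*-\ell_j(Z)+2\sqrt t\,\langle\tilde W,S(Z^\circ)\rangle+(m-o(1))\nu^2t,$$

since $\langle\Delta_f,\tilde HD\rangle$ and $\sqrt t\langle\Delta_f,\tilde H\Delta_f\rangle$ are negligible. On the exceptional event for $\tilde W$, use $Z^\circ$ itself, which gives the same bound without the last term. Maximize over $Z$ and average over $\tilde W$. On the good event,

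$$\Psi_t\ge2\sqrt t\,\nu\,w_\delta-\delta+(m-o(1))\nu^2t\qquad\text{for all }0\le\delta\le\delta_n,\ t\le\sqrt{\epsilon_n}. \tag{A.8}$$

*Step 2: a matching upper bound.* The function $\Phi_j^*$ is convex and homogeneous of degree two in the noise. Hence $\Psi_t\ge0$ and $\mathbb E\Psi_t=t\,\mathbb E\Phi_j^*=(m+o(1))\nu^2t$, by Lemma A.1 and uniform integrability. By (A.8) with $\delta=0$, the negative part of $\Psi_{1/n}-\mathbb E\Psi_{1/n}$ is $o_p(1)$. It is also bounded, so $\mathbb E|\Psi_{1/n}-\mathbb E\Psi_{1/n}|\to0$.

Let $\mathcal M$ be the Markov operator of the step $W\mapsto(W+\tilde W/\sqrt n)/\sqrt{1+1/n}$, which preserves the Gaussian law. With $t_l=(1+1/n)^l-1$, homogeneity and telescoping give

$$\Psi_{t_l}=(1+1/n)^l\mathcal M^l\Phi_j^*-\Phi_j^*=\sum_{i<l}(1+1/n)^i\mathcal M^i\Psi_{1/n}.$$

By (F3), $\Psi_{t_l}\le\mathbb E\Psi_{t_l}+l\,o_p(1)$ uniformly in $l\le n$.

Insert this in (A.8) with $l=\lceil M\delta\rceil$, for a fixed $M\ge1$. Since $t_l\asymp l/n$, we get $w_\delta/\sqrt\delta\le CM^{-1/2}+M^{1/2}o_p(1)$ uniformly in $1\le\delta\le\delta_n$. As $M$ is arbitrary, $\sup_\delta w_\delta/\sqrt\delta\to_p0$.

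*Step 3: from products to factors.* It remains to show that $w(\mathcal B_\delta)\le Cw_\delta+o(1)$. In this step, $Z$ and $\bar Z$ denote points of $Z^*+\mathcal B_\delta$, whose dev is $o(1)$.

Let $e$ be the last cohort of the segment. Up to known positive constants, $S(Z)_\Omega/\nu$ contains all blocks $X_gY_1'$ and $X_eY_h'$. So a bounded linear map $\mathcal L$, depending only on $\bar Z$, sends it to $(XR_1,YR_2)$, where $R_1=Y_1'\bar Y_1/q_1$ and $R_2=X_e'\bar X_e/p_e$.

If $\|S(Z)_\Omega-S(\bar Z)_\Omega\|\le x\nu$, then $\|XR_1-\bar X\|+\|YR_2-\bar Y\|\le Cx+o(1)$. It follows that $R_1'R_1-I$ and $R_2-R_1$ are $O(x)+o(1)$. If $\bar Z=Z^*$, alignment further gives $R_1,R_2=I+O(x)+o(1)$.

For $x$ below a small constant $x_0$, we recover $Z$ by multiplying the two halves of

$$\mathcal L\big(S(Z)_\Omega/\nu-S(\bar Z)_\Omega/\nu\big)+\mathcal L\big(S(\bar Z)_\Omega/\nu\big)$$

by $R_1^{-1}$ and $R_2^{-1}$. By (F1), the first summand generates a set of width at most $Cw_\delta$. The second generates a set of dimension at most $2m^2$, whose diameter is $O(1)$ in general and $O(x)+o(1)$ if $\bar Z=Z^*$.

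If $w_\delta\le cx_0$, take $\bar Z=Z^*$ and $x=Cw_\delta$, which covers the whole set and gives the bound. Otherwise, Sudakov's inequality covers the set by $\exp(Cw_\delta^2)$ pieces with $x=x_0$. Each has width at most $C(w_\delta+1)$, so their union has width at most $Cw_\delta$. ∎

We use the lemma through a *peeling* argument. Let $\mathcal X_\delta\ge0$ be increasing in $\delta$ and a function of independent Gaussian noise. Suppose that, given $W^{jj}$ and $Z^*$, its mean is at most $Cw(\mathcal B_\delta)$ and its Lipschitz constant is at most $C\min\{1,w(\mathcal B_\delta)\}$. If $w(\mathcal B_\delta)\le\epsilon\sqrt\delta$ and $x\ge2C\epsilon$, then

$$\Pr(\mathcal X_\delta>x\sqrt\delta)\le2\exp\{-cx^2\max(\delta,\epsilon^{-2})\}.$$

Summing over dyadic $\delta$ gives $\sup_{\delta\ge1}\mathcal X_\delta/\sqrt\delta\to_p0$. The same holds with a sum of widths from two segments.

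### A.4 Links between segments

Let $\ell(S)\le n^{3/4}$. Write $S^{jj}=S(Z_j)=\rho_ju_jv_j'$ with $Z_j$ aligned, and abbreviate $\ell_j=\ell_j(Z_j)$ and $D_j=D(Z_j)$. Each diagonal block has rank $m$, so $S^{jl}=u_j\Theta_{jl}v_l'$ with $\Theta_{jl}=\rho_lR_jR_l^{-1}$ for some invertible matrices $R_j$. In terms of the *links* $\Theta_j=\Theta_{j,j-1}$,

$$\Theta_{jl}=\frac{\Theta_j\cdots\Theta_{l+1}}{\rho_{j-1}\cdots\rho_{l+1}}\quad(j>l),\qquad\Theta_{jl}=\rho_j\cdots\rho_l\ \Theta_{j+1}^{-1}\cdots\Theta_l^{-1}\quad(j<l). \tag{A.9}$$

Conversely, any invertible links define a matrix of rank $m$ in this way. Put

$$\mathcal G_j=u(Z_j^*)'\,W^{j,j-1}\,v(Z_{j-1}^*).$$

**Lemma A.3.** *Uniformly over $\ell(S)\le n^{3/4}$, and for any deterministic unit vector $x$,*

$$\|\Theta_j-\mathcal G_j/\gamma_j\|=O_p\big(\sqrt{\ell(S)}\big)+o_p(1),\qquad\sqrt n\,\|x'(Z_j-Z_j^*)\|=O_p\big(\sqrt{\ell(S)}\big)+o_p(1).$$

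*Proof.* Let $\mathcal E=1+\sum_j\ell_j+\sum_j\|\Theta_j\|^2$. All remainders below are uniform in $S$. We have

$$\Phi(S)-\sum_j\Phi_j^*=-\sum_j\ell_j+\sum_{j>l}\Big\{2\langle u_j'W^{jl}v_l,\Theta_{jl}\rangle-(1+o(1))\|\Theta_{jl}\|^2\Big\}. \tag{A.10}$$

The blocks $W^{jl}$ with $j>l$ are independent of everything constructed in Section A.3.

*Step 1: upper bound.* Split $u_j=u_j^\circ+u(D_j)$ and $v_l=v_l^\circ+v(D_l)$. Chevet's inequality, applied column by column, and peeling give

$$u_j^{\circ\prime}W^{jl}v_l^\circ=u(Z_j^*)'W^{jl}v(Z_l^*)+o_p(\sqrt{\mathcal E}).$$

By (A.6), $\|u(D_j)'W^{jl}v(D_l)\|=O_p\big(\sqrt{\ell_j\ell_l}/(\eta\sqrt n)\big)=o_p(\sqrt{\mathcal E})$.

For adjacent segments, the terms of (A.10) that are linear in the $D_j$ add up to $2\sum_j\nu_j\langle f_j,D_j\rangle$. Here $f_j$ is defined, with $\Theta_0=\Theta_{\bar K+1}=0$, by

$$\nu_j\langle f_j,\Delta\rangle=\langle W^{j,j-1}v_{j-1}^\circ\Theta_j',\,u(\Delta)\rangle+\langle(W^{j+1,j})'u_{j+1}^\circ\Theta_{j+1},\,v(\Delta)\rangle .$$

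For fixed $Z$'s and links of norm at most one, $f_j$ is a field as in Section A.3, with independent rows. By (A.5), uniform concentration and homogeneity in the links,

$$\|f_j\|_{A^{-1}}^2=\kappa_j\|\Theta_j\|^2+(1-\kappa_j)\|\Theta_{j+1}\|^2+o_p(\mathcal E). \tag{A.11}$$

Summed over $j$, the right side is $\sum_j(1-\gamma_j)\|\Theta_j\|^2+o_p(\mathcal E)$.

For $j>l+1$, the same estimates with Cauchy–Schwarz and (A.6) give $\|u_j'W^{jl}v_l\|=O_p(\sqrt{\mathcal E})$. Lemma A.1 gives $\|\Theta_j\|=o_p(\sqrt n)$, so $\|\Theta_{jl}\|=o_p(\sqrt{\mathcal E})$ by (A.9). These blocks therefore contribute $o_p(\mathcal E)$.

Now put $\pi_j=\ell_j-2\nu_j\langle f_j,D_j\rangle+\|f_j\|_{A^{-1}}^2$. By (A.6),

$$\pi_j\ge\|\nu_jD_j-A^{-1}f_j\|_A^2\qquad\text{and}\qquad\pi_j\ge\big(\sqrt{\ell_j}-\|f_j\|_{A^{-1}}\big)^2 .$$

Completing squares in (A.10) yields

$$\Phi(S)-\sum_j\Phi_j^*=\sum_j\frac{\|\mathcal G_j\|^2}{\gamma_j}-\sum_j\gamma_j\Big\|\Theta_j-\frac{\mathcal G_j}{\gamma_j}\Big\|^2-\sum_j\pi_j+o_p(\mathcal E). \tag{A.12}$$

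*Step 2: lower bound.* Take $\Theta_j=\mathcal G_j/\gamma_j$, which is $O_p(1)$ and almost surely invertible. Compute $f_j$ at the points $Z^*$, and use $Z_j=Z_j^*+\Delta_{f_j}/\nu_j$. In (A.10), the terms bilinear in the $\Delta$'s and the nonadjacent blocks are $O_p(n^{-1/2}\eta^{-2})$. So (A.6), (A.7) and (A.11) give

$$\Phi^*-\sum_j\Phi_j^*\ge\sum_j\|\mathcal G_j\|^2/\gamma_j-o_p(1).$$

Subtracting (A.12),

$$\sum_j\gamma_j\|\Theta_j-\mathcal G_j/\gamma_j\|^2+\sum_j\pi_j\le\ell(S)+o_p(\mathcal E).$$

The left side is at least $c\mathcal E-O_p(1)$, by (A.11) and the second bound on $\pi_j$. Hence $\mathcal E=O_p(1+\ell(S))$, and the left side is $O_p(\ell(S))+o_p(1)$. This proves the first claim.

*Step 3: fixed directions.* We may assume that $x$ is supported on one cohort or spell. By rotation invariance, statements about $x'A^{-1}x$ and $x'\mathcal B_\delta$ have the same probability if we replace $x$ by $\Gamma/\|\Gamma\|$, with $\Gamma$ an independent Gaussian vector on that block. So (A.5) gives $\|x\|_{A^{-1}}=O_p(1)$, and peeling gives $\sqrt n\,x'(Z_j^\circ-Z_j^*)=o_p(\sqrt{\mathcal E})$. Finally,

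$$\nu_j\|x'D_j\|\le\|x\|_{A^{-1}}\sqrt{\pi_j}+\|x'A^{-1}f_j\|.$$

The last term is $o_p(\sqrt{\mathcal E})$, because it is the norm of a projection of $A^{-1}f_j$ on a subspace of dimension $m$. ∎

**Lemma A.4.** *Let $x$ and $y$ be deterministic unit vectors on the units of segment $j$ and the periods of segment $l$, and let $\delta_n'\to0$.*

*(a) Uniformly over $\ell(S)\le n^{3/4}$, $\|x'S_\Omega\|^2+\|S_\Omega y\|^2=O_p(1+\ell(S))$.*

*(b) Uniformly over $\ell(S)\le\delta_n'$, $x'Sy=O_p(n^{(l-j-1)/2})$.*

*(c) If $j<l$, there is $\Xi_n\Rightarrow\Xi_{l-j,m}$ such that, uniformly over $\ell(S)\le\delta_n'$,*

$$x'Sy=\left[\frac{\sum_ga_g\|x_g\|^2}{\sum_ga_gN_g}\cdot\frac{\sum_hb_h\|y_h\|^2}{\sum_hb_hT_h}\right]^{1/2}\rho_j\cdots\rho_l\ \gamma_{j+1}\cdots\gamma_l\ \big(\Xi_n+o_p(1)\big).$$

*All three statements remain true if $W$ has a deterministic mean $\mu$ with $\|\mu\|=O(1)$.*

*Proof.* By invariance under independent block rotations, and because $\operatorname{dev}(Z^*)\to0$, the vectors

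$$\Big(\frac{\sum_ga_gN_g}{\sum_ga_g\|x_g\|^2}\Big)^{1/2}u(Z_j^*)'x,\qquad\Big(\frac{\sum_hb_hT_h}{\sum_hb_h\|y_h\|^2}\Big)^{1/2}v(Z_l^*)'y$$

converge to independent $N(0,I_m)$ vectors $z_0$ and $z_1$. Given the points $Z^*$, the matrices $\mathcal G_i$ are independent and Gaussian, with covariance tending to the identity.

Part (a) follows from Lemma A.3, since $\|\Theta_{jl}\|=O_p(\sqrt n)$ for $j\ge l$. Parts (b) and (c) follow from Lemma A.3 and (A.9), with limit $z_0'\mathcal G_{j+1}^{-1}\cdots\mathcal G_l^{-1}z_1$ for standard Gaussian $\mathcal G_i$.

The norm of a row of $\mathcal G^{-1}$ is the reciprocal of the distance from one column of $\mathcal G$ to the span of the others. So $\|e'\mathcal G^{-1}\|$ has the law of $1/|\zeta_1|$ for every unit vector $e$. Conditioning from left to right identifies the limit as $\Xi_{l-j,m}$.

Now let $W$ have mean $\mu$. Its law is contiguous to the centered law, so all $O_p$ and $o_p$ statements carry over. The conditional law of $\Xi_n$ given $W$ is invariant under the group of block rotations that fix $x$ and $y$. We may therefore replace $\mu$ by $O\mu$, with $O$ Haar distributed on this group.

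The chi-squared distance from the resulting mixture to the centered law is $\mathbb E\exp\langle\mu,O\mu\rangle-1$. Since the block $jl$ is wholly treated, every untreated cohort-spell block is rotated by an unrestricted Haar matrix on at least one side. Thus $\mathbb E\langle\mu,O\mu\rangle^2=O(1/n)$. As $\langle\mu,O\mu\rangle$ is bounded, the distance tends to zero. ∎

### A.5 Proofs of the main results

*Proof of Theorem 1.* Let $L=\Lambda F'$ and $E=(e_{i,t})$. If $k_0=0$, Steps 1 to 3 are vacuous, with $W=E_\Omega$ and $J$, $\tilde J$ identity matrices.

*Step 1: coordinates near a matrix of rank $k_0$.* Let $\Lambda_\circ$ and $F_\circ$ be orthonormal bases of the column spaces of $\Lambda_G$ and $F_1$, padded with zeros. Then $\Lambda_\circ'M$, $MF_\circ$ and $[M]=\Lambda_\circ'MF_\circ$ depend only on $M_\Omega$. By Assumption 2, $\|[L]^{-1}\|=O(1/n)$.

For $L_1$ of rank $k_0$ with $\|L_1-L\|=O(\sqrt n)$, define the bounded idempotents

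$$\Pi=I-L_1F_\circ[L_1]^{-1}\Lambda_\circ',\qquad\tilde\Pi=I-F_\circ[L_1]^{-1}\Lambda_\circ'L_1 .$$

They satisfy $\Pi L_1=0$, $L_1\tilde\Pi=0$, $\Lambda_\circ'\Pi=0$ and $\tilde\Pi F_\circ=0$. The map $B\mapsto B-\Pi B\tilde\Pi$ projects onto the tangent space $\mathcal T(L_1)$ of the rank-$k_0$ matrices at $L_1$, and it depends only on $B_\Omega$. Hence $\|\xi\|\le C\|\xi_\Omega\|$ on $\mathcal T(L_1)$.

This map differs by $O(n^{-1/2})$ in norm from the one at $L$. So the orthogonal projections $\mathcal P_1$ and $\mathcal P_0$ onto $\mathcal T(L_1)_\Omega$ and $\mathcal T(L)_\Omega$ satisfy $\|\mathcal P_1-\mathcal P_0\|_{op}=O(n^{-1/2})$.

Suppose that $\|(M-L_1)_\Omega\|=O(\sqrt n)$. The Schur complement $S=M-MF_\circ[M]^{-1}\Lambda_\circ'M$ has rank $\operatorname{rank}(M)-k_0$ and equals $\Pi S\tilde\Pi$. Expanding $\Pi S\tilde\Pi$ gives

$$M=L_1+\xi+\mathcal Q(\xi)+S,\qquad\mathcal Q(\xi)=\Pi\xi F_\circ[L_1+\xi]^{-1}\Lambda_\circ'\xi\tilde\Pi, \tag{A.13}$$

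where $\xi=(M-L_1)-\Pi(M-L_1)\tilde\Pi$. The matrix $\mathcal Q(\xi)$ has rank at most $k_0$ and norm at most $C\|\xi\|^2/n$. Conversely, every $\xi\in\mathcal T(L_1)$ of norm $O(\sqrt n)$ and every $S=\Pi S\tilde\Pi$ define through (A.13) a matrix of rank $k_0+\operatorname{rank}(S)$.

*Step 2: the base point.* Let $\xi_0\in\mathcal T(L)$ satisfy $(\xi_0)_\Omega=\mathcal P_0E$. It is Gaussian with bounded covariance, $\|\xi_0\|=O_p(\sqrt n)$, and it is independent of $E^\perp=(E-\xi_0)_\Omega$. From now on, take $L_1=L+\xi_0+\mathcal Q_0$, where $\mathcal Q_0$ is $\mathcal Q(\xi_0)$ computed at $L$.

The formula for $\mathcal Q$ gives $\|\mathcal Q_0\|=O_p(1)$, and $\|x'\mathcal Q_0\|+\|\mathcal Q_0y\|=O_p(n^{-1/2})$ for deterministic unit vectors $x$ and $y$. Since $\omega$ has rank at most $G$, it follows that $\langle\omega,\mathcal Q_0\rangle=o_p(\|\omega\|)$. Every cohort-spell block of an element of $\mathcal T(L)$ has the form $\Lambda_gB_1+B_2F_h'$. So $\mathcal P_0\mathcal Q_0$, and hence $\mathcal P_1\mathcal Q_0$, is $o_p(1)$.

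The residual at the base point is $R=(L+E-L_1)_\Omega=E^\perp-(\mathcal Q_0)_\Omega$. Given $\xi_0$, the covariance of $\mathcal P_1E^\perp$ has rank $O(n)$ and norm $O_p(1/n)$. Therefore $\|\mathcal P_1R\|=O_p(1)$, and $\langle B,\mathcal P_1R\rangle=o_p(\|B\|)$ for every $B$ that is a function of $\xi_0$.

*Step 3: removing the true factors.* We use a two-sided version of recursive residuals (Brown, Durbin and Evans, 1975). Let $\mathcal U_g$ be the space of vectors supported on cohorts $\ge g$ and orthogonal to the columns of $L_1$. Let $\mathcal V_h$ be the space of vectors supported on spells $\le h$ and orthogonal to the rows of $L_1$. Take orthonormal bases $\mathsf U_g$ of $\mathcal U_g\ominus\mathcal U_{g+1}$ and $\mathsf V_h$ of $\mathcal V_h\ominus\mathcal V_{h-1}$, and collect them in $\mathsf U$ and $\mathsf V$.

These bases index a panel with the same design, except that $N_G$ and $T_1$ fall by $k_0$. The design constants change only by factors $1+O(1/n)$.

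For $h\le g$, the matrices $\mathsf U_gB\mathsf V_h'$ are supported on $\Omega$ and orthogonal to $\mathcal T(L_1)$. They span a space of dimension $|\Omega|-k_0(N+T-k_0)$, which is thus the whole orthogonal complement of $\mathcal T(L_1)_\Omega$. So, for every $B$,

$$\|B_\Omega\|^2=\|(\mathsf U'B\mathsf V)_\Omega\|^2+\|\mathcal P_1B\|^2 .$$

Put $W=(\mathsf U'R\mathsf V)_\Omega$. Given $\xi_0$ and the errors in the treated cells, $W$ is Gaussian with a mean $\mu$ of norm $O_p(1)$. Its covariance differs from the identity by a matrix of rank $O(n)$ and operator norm at most $\|\mathcal P_1-\mathcal P_0\|_{op}^2=O_p(1/n)$. That difference has Frobenius norm $o_p(1)$, so the conditional law is within $o_p(1)$ of $N(\mu,I)$ in total variation. Lemma A.4 holds along arbitrary deterministic sequences, so it applies conditionally to this $W$, with $x$ and $y$ functions of $\xi_0$.

Let $J=\Pi\mathsf U$ and $\tilde J=\tilde\Pi'\mathsf V$, so that $\mathsf U'J=I$ and $\mathsf V'\tilde J=I$. The matrices $S=\Pi S\tilde\Pi$ correspond one to one, with the same rank, to the matrices $\tilde S=\mathsf U'S\mathsf V$. The inverse map is $S=J\tilde S\tilde J'$.

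For $g<G$, a column $z$ of $\mathsf U_g$ is orthogonal to $\mathcal U_{g+1}$. It thus agrees on cohorts $>g$ with some $z_1$ in the column space of $L_1$, and $\Pi z=z-z_1$. So $\Pi\mathsf U_g$ is supported on cohorts $\le g$. Likewise, $\tilde\Pi'\mathsf V_h$ is supported on spells $\ge h$. In particular, $S_\Omega=(J\tilde S_\Omega\tilde J')_\Omega$.

By the block form of tangent vectors, $\|\mathcal P_1S\|$ is then at most a constant times a sum of boundedly many terms $\|x'\tilde S_\Omega\|$ and $\|\tilde S_\Omega y\|$, with unit vectors determined by $\xi_0$. Lemma A.4(a) gives

$$\|\mathcal P_1S\|^2=O_p\big(1+\ell(\tilde S)\big)\quad\text{uniformly over }\ell(\tilde S)\le n^{3/4}. \tag{A.14}$$

*Step 4: expansion of the estimator.* The matrix $(\hat M_k-L)_\Omega$ has bounded rank, and $\mathrm{SSE}(\hat M_k)\le\mathrm{SSE}(L)+o_p(1)$. Hence

$$\|(\hat M_k-L)_\Omega\|\le C\|E_\Omega\|_{op}+o_p(1)=O_p(\sqrt n).$$

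So (A.13) applies to $\hat M_k$, with $\|\xi\|+\|S_\Omega\|=O_p(\sqrt n)$. For any $M$ satisfying this bound, put $\varepsilon=\mathcal P_1R-\xi_\Omega-\mathcal P_1S$. Then

$$\mathrm{SSE}(M)=\|W\|^2-\Phi^*+\ell(\tilde S)+\|\varepsilon\|^2+O_p(n^{-1/2})\|\xi\|^2 .$$

The remainder collects the terms with $\mathcal Q(\xi)$, using $\|(R-\xi-S)_\Omega\|_{op}=O_p(\sqrt n)$ and $\|\mathcal Q(\xi)\|_*\le C\|\xi\|^2/n$.

Choose a competitor with $\ell(\tilde S)\le1/n$ and $\varepsilon=0$. By (A.14), it has $\|\xi\|=O_p(1)$. Comparing with it, $\hat M_k$ satisfies

$$\ell(\tilde S)+\|\varepsilon\|^2\le O_p(n^{-1/2})\|\xi\|^2+o_p(1).$$

This first gives $\ell(\tilde S)=O_p(\sqrt n)$. Then (A.14) applies and gives $\|\xi\|^2=O_p(1+\ell(\tilde S)+\|\varepsilon\|^2)$. Substituting back, $\ell(\tilde S)+\|\varepsilon\|^2=o_p(1)$ and $\|\xi\|=O_p(1)$.

Let $\omega^\sharp\in\mathcal T(L_1)_\Omega$ represent the functional $\xi_\Omega\mapsto\langle\omega,\xi\rangle$. It has bounded rank and norm at most $C\|\omega\|$, and

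$$\langle\omega,\xi\rangle=\langle\omega^\sharp,\mathcal P_1R-\varepsilon\rangle-\langle J'\omega^\sharp\tilde J,\tilde S\rangle .$$

The first term is $o_p(\|\omega\|)$ by Step 2. The matrix $J'\omega^\sharp\tilde J$ has bounded rank and is supported on untreated cells, where $l\le j$. So the second term is $O_p(n^{-1/2}\|\omega\|)$ by Lemma A.4(b). Since $\hat\tau_k-\tau=\langle\omega,L+E-\hat M_k\rangle$, we obtain

$$\hat\tau_k-\tau=\langle\omega,E-\xi_0\rangle-\langle\omega,S\rangle+o_p(\|\omega\|). \tag{A.15}$$

The same argument applies for $k=k_0$, with $S=0$.

The first term of (A.15) equals $\langle\omega-\omega_0^\sharp,E\rangle$, where $\omega_0^\sharp$ is the representer at $L$. The matrix $\omega-\omega_0^\sharp$ is the minimizer in the definition of $\sigma_n$. So this term is exactly $N(0,\sigma_n^2)$, and $\sigma_n\asymp\|\omega\|\asymp\|r\|\|s\|$.

*Step 5: the surplus term.* With $r_g$ and $s_h$ padded with zeros,

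$$\langle\omega,S\rangle=\sum_{g<h}(J'r_g)'\,\tilde S\,(\tilde J's_h).$$

By Step 3, $J'r_g$ is supported on cohorts $\ge g$ and $\tilde J's_h$ on spells $\le h$. So only blocks $\tilde S^{jl}$ with $j\ge j_0$ and $l\le j_1$ appear. If $K=0$, Lemma A.4(b) bounds them all by $O_p(n^{-1/2}\sigma_n)$, which proves (i).

If $K\ge1$, all blocks other than $(j_0,j_1)$ contribute $O_p(n^{(K-2)/2}\sigma_n)$. The remaining term is $x'\tilde Sy$, where $x$ is the part of $J'r$ in segment $j_0$ and $y$ is the part of $\tilde J's$ in segment $j_1$.

To compute the norms, let $\mathcal I$ denote the cohorts $\le g$, with $g<G$. Block triangularity and $\mathsf U'J=I$ give

$$(J'r)_{\mathcal I}=J_{\mathcal{II}}'r_{\mathcal I},\qquad J_{\mathcal{II}}J_{\mathcal{II}}'=\big((\mathsf U\mathsf U')_{\mathcal{II}}\big)^{-1}.$$

Moreover, $\mathsf U\mathsf U'=I-\Lambda(\Lambda'\Lambda)^{-1}\Lambda'+o_p(1)$ in operator norm. Woodbury's identity then yields $\|(J'r)_{\mathcal I}\|^2=\phi_g+o_p(\|r\|^2)$. Hence $\|x_g\|^2=\phi_g-\phi_{g-1}+o_p(\|r\|^2)$. Symmetrically, $\|y_h\|^2=\psi_h-\psi_{h+1}+o_p(\|s\|^2)$.

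By Assumptions 2 and 3, the two numerators in (2) are of order $\|r\|^2$ and $\|s\|^2$. Thus

$$c_n\asymp\|r\|\|s\|\,n^{-1}\,n^{(K+1)/2}\asymp n^{(K-1)/2}\sigma_n .$$

Lemma A.4(c) gives $\langle\omega,S\rangle/c_n\Rightarrow\Xi_{K,m}$ conditionally on $\xi_0$ and the errors in the treated cells. These variables determine the first term of (A.15), so the two limits are independent. As $\Xi_{K,m}$ is symmetric, (ii) follows. ∎

*Proof of Corollary 2.* The wave is a kink exactly when $\vartheta<1$, so Theorem 1(i) covers $\vartheta>1$. If $\vartheta<1$, each segment has one cohort and one spell, and

$$\rho_0\rho_1\gamma_1=\nu_0\nu_1(\kappa_0-\kappa_1)=\sqrt{N_1T_2}-\sqrt{N_2T_1}.$$

So (2) gives $c_n=\sqrt{\phi_1\psi_2}\,\big(1-\sqrt{N_2T_1/(N_1T_2)}\big)$.

Now build $\mathsf U$, $\mathsf V$, $x$ and $y$ at $L$ instead of $L_1$. The matrices $B$ with $\Lambda'B=0$ and $BF=0$ are those of the form $\mathsf U\tilde B\mathsf V'$. Matching $\omega$ on the treated cells fixes $\tilde B_{12}=xy'$ and leaves the other blocks free. Hence $\sigma_n=\|x\|\|y\|=\sqrt{\phi_1\psi_2}$, so $c_n/\sigma_n\to1-\sqrt\vartheta$. Theorem 1(ii) completes the proof. ∎
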